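# Doeblin's Hypothesis For Constrained Markov Decision Processes: The Exponential Cost Of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kurano, Nakagami and Huang characterize constrained average optimal policies under a Doeblin hypothesis imposed on all randomized stationary policies. We ask how much of it survives when it is imposed, with $m$ steps, on the nonrandomized ones only. We measure this by the $n$-step margin of a policy: the best constant in Doeblin's inequality over all reference measures of bounded relative mass.

For $1\le k\le m/16$ we construct a finite model with $k$ constraints whose only optimal randomized stationary policy has margin at most $2\exp(-c\,m^{3/2}k^{1/2}/n)$ for every $n\ge m$. Conversely, with no irreducibility or aperiodicity assumption, a stationary policy randomizing in at most $k$ states has margin at least $\frac19\exp(-2m^{3/2}k^{1/2}/n)$, provided that $n\ge Cm(\log n)^8$ and the bound on the relative mass is large enough. Under the same provisos, the worst exponent for unrestricted randomization is $m^2/n$, up to a factor $O(\log^4 n)$.

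Keywords: constrained Markov decision processes; average criteria; Doeblin condition; randomized stationary policy; lower bound.

AMS subject classifications. 90C40; 60J05; 93E20

## 1 Introduction And Notation

Average-reward Markov decision processes (MDPs) are often studied under a recurrence condition that holds uniformly over a class of policies (see [4,6] for denumerable states). For compact spaces, Kurano [9] used Doeblin's hypothesis in Doob's form [5], which allows several ergodic classes and periodicity. Kurano, Nakagami and Huang [10] proved a saddle-point theorem for the constrained problem and, under that hypothesis, characterized an optimal randomized stationary policy $\Phi^*$. The linear programming part of this theory was later carried to Borel spaces [7,13].

In [10] the irreducibility condition concerns only nonrandomized policies, but Doeblin's hypothesis is imposed on all randomized ones. A similar choice appears in recent work on finite ergodic models. Jin and Sidford [8] assume a mixing bound for all randomized policies, Wang, Blanchet and Glynn [12] assume a Doeblin minorization for deterministic ones, and Zurek and Chen [14] point out the two conventions. The choice matters under constraints, since optimal policies may have to randomize. By a theorem of Ross [11], in a finite unichain model with $k$ constraints they need do so in at most $k$ states.

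This paper determines how far the hypothesis of [10] can be weakened in this respect. Qualitatively, it suffices to assume it for nonrandomized policies (Proposition 1.1). Quantitatively, the loss is exponential.

- Section 2 constructs a model in which all nonrandomized stationary policies satisfy Doeblin's inequality after $m$ steps with an absolute constant. After $n\ge m$ steps, $\Phi^*$ has margin at most $2\exp(-c\,m^{3/2}k^{1/2}/n)$. At $n=m$, one constraint thus costs a factor $e^{-c\sqrt m}$, and $m/16$ constraints cost a factor exponential in $m$.
- Section 3 proves that the exponent $m^{3/2}k^{1/2}/n$ is exact, up to a constant factor, for $k\le m/16$ randomizing states and $n\ge Cm(\log n)^8$. The reference measure there is adapted to the policy, and its relative mass is enlarged by a constant factor.

We have not found earlier estimates of this margin in the literature. The proof in Section 3 borrows three classical devices: De Giorgi's iteration over levels [3], Riesz's rising sun construction, and a localized form of Gini's mean difference.

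We now fix the notation, which follows [10]. The state space $S$ and the set $K=\{(x,a):a\in A(x)\}$ are compact metric spaces. The law of motion $Q(\cdot|x,a)$ is weakly continuous, and the reward $r$ and costs $c_1,\dots,c_k$ are continuous. The state and action at time $t$ are $X_t$ and $\Delta_t$.

For an initial distribution and a policy, let $J$ be the lower limit of the expected average reward and $I_l$ the upper limit of the expected average of $c_l$. The problem is to maximize $J$ subject to $I_l\le\alpha_l$ $(l=1,\dots,k)$.

Let $\Pi_{RS}$ be the set of randomized stationary policies and $\Pi_S$ the set of nonrandomized ones. All policies and functions are Borel measurable. We write $\langle u,\eta\rangle=\int u\,d\eta$ and $Qu(x,a)=\int u(y)Q(dy|x,a)$. The transition kernel of $\Phi\in\Pi_{RS}$ is $Q_\Phi$. We say that $\Phi$ *randomizes* at $x$ if $\Phi(\cdot|x)$ is not a point mass.

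**Hypothesis D$(\gamma,m,\epsilon)$.** The measure $\gamma$ on $S$ is finite and nonzero, $m\ge1$ is an integer, $\epsilon>0$, and for all $f\in\Pi_S$ and $x\in S$,
$$Q_f^m(D|x)\le1-\epsilon\quad\text{whenever }\gamma(D)\le\epsilon.\tag{1.1}$$

The hypothesis of [10] is (1.1) for all of $\Pi_{RS}$. That paper uses three further conditions.

- **Condition A.** Some initial distribution and policy satisfy all constraints strictly.
- **Condition B.** The measure $\gamma$ charges every nonempty open set and is equivalent to the invariant probability of each $f\in\Pi_S$.
- **Condition C.** $Q$ is setwise continuous and $A(\cdot)$ is lower semicontinuous.

The *relative mass* $\gamma(S)/\epsilon$ bounds the number of ergodic and cyclic classes. Without a bound on it, (1.1) says nothing about a finite chain. So, for an integer $R\ge2$, we define the **margin** of $\Phi$ by
$$\delta_n(\Phi,R)=\sup_{\eta}\ \inf\{Q_\Phi^n(S\setminus D|x):\ x\in S,\ \eta(D)\le1/R\},\tag{1.2}$$
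where $\eta$ runs over all probability measures on $S$. Rescaling $\eta$ shows that this is the supremum of the constants $\epsilon$ with which $\Phi$ satisfies (1.1) in $n$ steps, for some measure of relative mass at most $R$.

We need one selection lemma.

**Lemma 1.1** (*cf.* [2]). For $\Phi\in\Pi_{RS}$ and a bounded function $F$ on $K$, there is an $f\in\Pi_S$ with $F(x,f(x))\ge\int F(x,a)\Phi(da|x)$ for all $x$.

*Proof.* The pairs $(x,a)\in K$ satisfying the inequality form a Borel set, and each $x$-section has positive $\Phi(\cdot|x)$-measure. By the theorem of Blackwell and Ryll-Nardzewski [2], such a set contains the graph of a Borel map. □

**Proposition 1.1.** Under Hypothesis D$(\gamma,m,\epsilon)$, every $\Phi\in\Pi_{RS}$ satisfies
$$Q_\Phi^m(S\setminus D|x)\ge\epsilon\, m^{-m}\quad\text{for all }x,\text{ whenever }\gamma(D)\le\epsilon.$$
Hence Hypothesis D implies the hypothesis of [10], with the same $\gamma$ and $m$.

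*Proof.* Let $\theta>0$ and $u_t=Q_\Phi^t(1_{S\setminus D}+\theta)$. The function $F(x,a)=\sum_{t<m}Qu_t(x,a)/u_{t+1}(x)$ has mean $m$ under $\Phi(\cdot|x)$. Lemma 1.1 for $-F$ gives an $f$ with $Q_fu_t\le m\,u_{t+1}$ for all $t<m$. Therefore $\epsilon\le Q_f^mu_0\le m^mu_m$. Now let $\theta\to0$. □

## 2 A Lower Bound For Constrained MDPs

In this section we construct a process moving around a ring. Each nonrandomized policy produces a systematic delay or advance that lasts for a random time, and so forgets the starting position. The constraints force delays and advances to cancel.

Fix integers $k\ge1$ and $m\ge16k$. Put $N=\lfloor\sqrt{m/(4k)}\rfloor\ge2$ and $M=N^2k$. Since $\lfloor y\rfloor\ge2y/3$ for $y\ge2$,
$$4M\le m,\qquad N^3k^2\ge m^{3/2}k^{1/2}/27.\tag{2.1}$$

Let $S=\mathbb Z_{Nk}\times\{0,1\}$, and write $X_t=(\xi_t,\zeta_t)$. At the states $x_l=(lN,1)$, $l=1,\dots,k$, let $A(x_l)=\{-1,1\}$. Elsewhere let $A(x)=\{0\}$. Under action $a$ the process moves from $(i,z)$ to
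$$(i+1+a,\ z)\ \text{ with probability }1-\tfrac1M,\qquad(i+1+a,\ 1-z)\ \text{ with probability }\tfrac1M.$$
The reward, costs and bounds are
$$r(x,a)=a,\qquad c_l(x,a)=a\,1_{\{x=x_l\}},\qquad\alpha_l=0.$$
Let $\gamma$ be the uniform probability on $S$. Let $\Phi^*$ choose $\pm1$ with equal probabilities at every $x_l$.

**Lemma 2.1.** Conditions A, B and C hold. For every initial distribution, $\Phi^*$ is constrained optimal, and no other member of $\Pi_{RS}$ is.

*Proof.* Under any $\Phi\in\Pi_{RS}$ the process can enter the layer $z=0$, travel around it, and pass from $(i-1,0)$ to $(i,1)$. So the chain is irreducible, and its invariant probability $\nu_\Phi$ is positive everywhere. This gives B, while C holds in any finite model. Moreover,
$$I_l=\nu_\Phi(x_l)\,(2\Phi(1|x_l)-1),\qquad J=\sum_lI_l.$$
Always choosing $-1$ gives A.

Since $r=\sum_lc_l$ on $K$, every feasible policy, stationary or not, has $J\le\sum_lI_l\le0$. A feasible $\Phi\in\Pi_{RS}$ attains $0$ exactly when all $I_l$ vanish, that is, when $\Phi=\Phi^*$. □

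**Lemma 2.2.** Hypothesis D$(\gamma,m,1/600)$ holds.

*Proof.* Fix $f\in\Pi_S$ and the initial state. The chain $\zeta_t$ is uncontrolled, and
$$Prob(\zeta_M=1)\ge\tfrac12\big(1-(1-2/M)^M\big)>0.43.$$
Condition on $X_M=(i,1)$. Let $y_t$ $(t\ge M)$ be the deterministic path that $\xi_t$ follows if $\zeta_t$ stays equal to $1$.

We claim that $y_\tau-\tau$ takes each value in $\mathbb Z_{Nk}$ for at least $N/2$ of the times $2M<\tau\le3M$. Since $N\ge2$, the path never jumps over a multiple of $N$. There are two cases.

- If $f(x_l)=-1$ for some $l$, the path stops within $Nk\le M$ steps. Each value is then taken $N$ times.
- If $f(x_l)=1$ for all $l$, then from the first visit to a multiple of $N$ onward, $y_t-t$ increases by one every $N-1$ steps. Each value is taken $N-1$ times in any $Nk(N-1)\le M$ consecutive steps.

This proves the claim.

For $2M<\tau\le3M$, consider the event that $\zeta_t=1$ for $M\le t<\tau$ and $\zeta_t=0$ for $\tau\le t\le4M$. These events are disjoint. Each has conditional probability $M^{-1}(1-1/M)^{3M-1}\ge1/(64M)$, and on it $X_{4M}=(y_\tau+4M-\tau,0)$. Hence, for every $j$,
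$$Q_f^{4M}((j,0)|x)\ge0.43\cdot\frac N2\cdot\frac1{64M}\ge\frac1{300Nk}.$$
A set with $\gamma(D)\le1/4$ omits at least half of the layer $z=0$. Thus $Q_f^{4M}(D|x)\le1-1/600$ for all $x$, and the same bound follows for $m\ge4M$ steps. □

Put $Y_t=\Delta_0+\dots+\Delta_{t-1}$, so that $\xi_t=\xi_0+t+Y_t$ modulo $Nk$.

**Lemma 2.3.** Under $\Phi^*$, for every initial state, every $n\ge m$ and every integer $1\le\rho\le Nk$,
$$Prob(|Y_n|\ge\rho)\le2\exp\big(-\rho^2N/(10n)\big).$$

*Proof.* The integer sequence $\xi_0+t+Y_t$ has increments $0$, $1$ or $2$. The action $+1$ is used at most once at each multiple of $N$, hence at most $2n/N+1$ times before time $n$. Until $|Y_t|$ reaches $\rho$, the number of actions $-1$ exceeds the number of actions $+1$ by at most $\rho$.

The successive nonzero actions are independent fair signs. If $|Y_n|\ge\rho$, their partial sums therefore reach $\pm\rho$ within
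$$4n/N+2+\rho\le5n/N$$
terms, where we used $n/N\ge4Nk$. The maximal form of Hoeffding's inequality completes the proof. □

These lemmas yield the first main theorem.

**Theorem 2.1.** For all integers $k\ge1$ and $m\ge16k$ there is a finite model, with $k$ constraints and at most two actions per state, such that:

(i). Conditions A, B, C and Hypothesis D$(\gamma,m,1/600)$ hold, with $\gamma(S)=1$;

(ii). $\Pi_{RS}$ contains exactly one constrained optimal policy $\Phi^*$;

(iii). for all $n\ge m$ and $R\ge2$,
$$\delta_n(\Phi^*,R)\le2\exp\Big(-\frac{m^{3/2}k^{1/2}}{4320\,R^2\,n}\Big).\tag{2.2}$$

*Proof.* Only (iii) remains. By (2.1) it suffices to prove the bound $2\exp(-N^3k^2/(160R^2n))$. This exceeds $1$ if $R>Nk$, so assume $R\le Nk$.

Let $\eta$ be any probability on $S$. Take $R$ disjoint arcs of the ring, each with $\lfloor Nk/R\rfloor$ points. For one of them, the set $D=\text{arc}\times\{0,1\}$ has $\eta(D)\le1/R$. Put
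$$\rho=\big\lceil\tfrac12\lfloor Nk/R\rfloor\big\rceil\ge Nk/(4R).$$
The arc contains all points at distance less than $\rho$ from some point $j$. Starting from $(j-n,0)$, we have $X_n\in D$ unless $|Y_n|\ge\rho$. Now apply Lemma 2.3. □

Taking $n=m$ and $k=\lfloor m/16\rfloor$ shows that the factor $m^{-m}$ in Proposition 1.1 cannot be replaced by $e^{-o(m)}$.

## 3 Sharpness Of The Bound

In this section we prove the converse estimate. We assume Hypothesis D$(\gamma,m,\epsilon)$ only. Conditions A, B, C, compactness and continuity are not used.

Fix $n\ge2$ and put $\beta=1-1/n$, so that $\beta^n\ge1/4$. For $\Phi\in\Pi_{RS}$ define
$$\gamma_\Phi=\frac1n\sum_{t\ge0}\beta^t\gamma Q_\Phi^t,\qquad\mu_\Phi(d(x,a))=\gamma_\Phi(dx)\Phi(da|x).$$
Then $\gamma_\Phi(S)=\gamma(S)$, and
$$\beta\,\gamma_\Phi Q_\Phi\le\gamma_\Phi,\qquad\gamma_\Phi Q_\Phi^t\le4\gamma_\Phi\quad(t\le n).\tag{3.1}$$

From now on $\Phi$ is fixed and $H$ is the set of states where it randomizes. We abbreviate
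$$P=Q_\Phi,\qquad\nu=\gamma_\Phi,\qquad\mu=\mu_\Phi,\qquad\nu_t=\beta^t\nu.$$
By (3.1), $\nu_{t+1}P\le\nu_t$.

The first two lemmas use standard policy improvement arguments (*cf.* [1]).

**Lemma 3.1.** If $F$ is bounded on $K$ and $\langle F,\mu_f\rangle\le0$ for all $f\in\Pi_S$, then $\langle F,\mu\rangle\le0$.

*Proof.* Let $V_\Phi$ be the $\beta$-discounted return of $\Phi$ for the reward $F$. By Lemma 1.1, some $f$ satisfies $F(\cdot,f)+\beta Q_fV_\Phi\ge V_\Phi$. Iteration gives $V_f\ge V_\Phi$. Integrating against $\gamma/n$ gives $\langle F,\mu_f\rangle\ge\langle F,\mu\rangle$. □

**Lemma 3.2.** If $0\le\varphi\le1$, then for all $x$,
$$\sum_{t=0}^n\langle P^t\varphi,\gamma\rangle\le4n\langle\varphi,\nu\rangle,\qquad\sum_{t=0}^nP^t\varphi(x)\le\frac4\epsilon\big(m+n\langle\varphi,\nu\rangle\big).$$

*Proof.* Let $V=\sum_{t\ge0}\beta^tP^t\varphi$. Then $\sum_{t\le n}P^t\varphi\le4V$ and $\langle V,\gamma\rangle=n\langle\varphi,\nu\rangle$. This gives the first bound.

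We have $V\le1+PV$. Choosing $f$ with $Q_fV\ge PV$ gives $V\le m+Q_f^mV$. Put $a=\langle V,\gamma\rangle/\epsilon$ and $\bar V=\sup V$. Then $\gamma(V>a)\le\epsilon$. If $\bar V>a$, (1.1) yields
$$\bar V\le m+a+(1-\epsilon)(\bar V-a).$$
So in all cases $\bar V\le a+m/\epsilon$, which gives the second bound. □

In the next two lemmas, $0<h\le1/3$, $q=1+3h$ and $\sigma>0$. The first bounds the effect that the choice of action can have inside a band of levels carrying little mass.

**Lemma 3.3.** Let $N\le n$. Let $s_0,\dots,s_N$ be bounded nonnegative functions such that
$$s_{t+1}\ge Ps_t,\qquad\langle(q-s_0)^+,\nu\rangle\le2\sigma,\qquad\nu_t(1<s_t<1+2h)\le b\quad(0\le t\le N).$$
Define
$$v_t=\frac{(1+h-s_t)^+-(1-s_t)^+}h,\qquad e_t(x,a)=\big(v_{t+1}(x)-Qv_t(x,a)\big)^+,$$
and $B_t=\{x\in H:1<s_{t+1}(x)<1+h\}$. Then
$$\frac h4\sum_{t<N}\langle e_t,\mu\rangle\le2\sigma+\min\Big\{\Big(80\,b\,\sigma^2\sum_{t<N}|B_t|\Big)^{1/3},\ (8\sigma Nb)^{1/2}\Big\}.\tag{3.2}$$
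The first entry of the minimum is omitted if $H$ is infinite.

*Proof.* For $0\le z\le q$ put
$$g_t(x,z)=P(z-s_t)^+(x)-(z-s_{t+1}(x))^+,$$
$$\Gamma_t(z)=\langle(z-s_t)^+,\nu_t\rangle-\langle(z-s_{t+1})^+,\nu_{t+1}\rangle.$$
Jensen's inequality, $\nu_{t+1}P\le\nu_t$ and telescoping give, respectively,
$$g_t\ge0,\qquad\Gamma_t(z)\ge\langle g_t(\cdot,z),\nu_{t+1}\rangle,\qquad\sum_{t<N}\Gamma_t(z)\le2\sigma.\tag{3.3}$$
Let $w_t(x)=g_t(x,s_{t+1}(x))$. Since $s_{t+1}\ge Ps_t$,
$$w_t(x)=\int(s_{t+1}(x)-s_t(y))^+P(dy|x)\ge\int(s_t(y)-s_{t+1}(x))^+P(dy|x).$$

*Step 1: reduction to $B_t$.* The value $v_t\in[0,1]$ is a nonincreasing $(1/h)$-Lipschitz function of $s_t$. Hence $h\int e_t(x,a)\Phi(da|x)\le w_t(x)$ for every $x$.

Now let $x\notin B_t$. If $s_{t+1}(x)\ge1+h$, then $e_t(x,\cdot)=0$. Otherwise $\Phi(\cdot|x)$ is a point mass or $v_{t+1}(x)=1$. In both cases
$$h\int e_t(x,a)\Phi(da|x)=h\,(v_{t+1}-Pv_t)^+(x)=\big(g_t(x,1)-g_t(x,1+h)\big)^+\le g_t(x,1).$$
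Since $\nu\le4\nu_{t+1}$, (3.3) shows that the left side of (3.2) is at most $2\sigma+W$, where
$$W=\sum_{t<N}\int_{B_t}w_t\,d\nu_{t+1}.$$

*Step 2: a variance bound.* For $x\in B_t$,
$$w_t(x)^2\le\int\big((s_{t+1}(x)-s_t(y))^+\big)^2P(dy|x)=2\int_0^{s_{t+1}(x)}g_t(x,z)\,dz.$$
As $s_{t+1}(x)\le q\le2$, (3.3) gives
$$\sum_{t<N}\int_{B_t}w_t^2\,d\nu_{t+1}\le8\sigma.\tag{3.4}$$
Since $\nu_{t+1}(B_t)\le b$, the Cauchy–Schwarz inequality gives $W\le(8\sigma Nb)^{1/2}$.

*Step 3: a bound from two independent copies.* Let $H$ be finite. Put $\psi(s)=(\min\{s-1,\,1+2h-s\})^+$. For $0\le\theta\le h$,
$$\min\{\psi(s),\theta\}=(1-s)^+-(1+\theta-s)^+-(1+2h-\theta-s)^++(1+2h-s)^+.$$
Consequently the difference
$$d_t(\theta)=\langle\min\{\psi(s_{t+1}),\theta\},\nu_{t+1}\rangle-\langle\min\{\psi(s_t),\theta\},\nu_t\rangle$$
satisfies $d_t(0)=0$ and
$$d_t(\theta)\ge\Gamma_t(1+\theta)-\Gamma_t(1)-\Gamma_t(1+2h).$$

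Define
$$\Theta_t=\iint\min\{\psi(s_t(x)),\psi(s_t(y))\}\,\nu_t(dx)\nu_t(dy).$$
By symmetry of the minimum,
$$\Theta_{t+1}-\Theta_t=\int d_t(\psi(s_{t+1}))\,d\nu_{t+1}+\int d_t(\psi(s_t))\,d\nu_t.$$
Each integrand vanishes outside a set of measure at most $b$. For $x\in B_t$ we have $1+\psi(s_{t+1}(x))=s_{t+1}(x)$. Keeping only the atom at $x$ in (3.3) gives $\Gamma_t(s_{t+1}(x))\ge\nu_{t+1}(x)w_t(x)$. Hence
$$\Theta_{t+1}-\Theta_t\ge\sum_{x\in B_t}\nu_{t+1}(x)^2w_t(x)-2b\big(\Gamma_t(1)+\Gamma_t(1+2h)\big).$$
Also $\Theta_0\ge0$ and $\Theta_N\le b\langle(q-s_N)^+,\nu_N\rangle\le2b\sigma$. Summing over $t$, we obtain
$$\sum_{t<N}\sum_{x\in B_t}\nu_{t+1}(x)^2w_t(x)\le10\,b\,\sigma.\tag{3.5}$$

Finally write $\nu w=(\nu^2w)^{1/3}(\nu w^2)^{1/3}\cdot1$. Hölder's inequality with (3.4) and (3.5) gives $W^3\le80\,b\,\sigma^2\sum_t|B_t|$. □

We next find a moving band that always carries little mass and seldom meets $H$. This is what makes the final exponent linear in $1/n$.

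**Lemma 3.4.** Let $u\ge0$ be bounded, with $\langle(1-u)^+,\nu\rangle\le\sigma$. Let $L\ge1$ and $N$ be integers with
$$4m\le N\le n,\qquad\sigma\le\frac{\epsilon hN}{16n}.\tag{3.6}$$
Then, with a constant $C_1$ depending only on $\epsilon$,
$$\langle(1-q^{2L}P^Nu)^+,\nu\rangle\le C_1\sigma\,\frac m{hN}\Big[1+\min\Big\{\Big(\frac{|H|(m+n\sigma)}{h^2L^2}\Big)^{1/3},\Big(\frac N{hL}\Big)^{1/2}\Big\}\Big].\tag{3.7}$$

*Proof.* Put $u_t=P^tu$ and $\varphi=(1-u)^+$.

*Step 1: bands of small mass.* For integers $i\ge0$ let
$$F_t(i)=\langle(1-q^iu_t)^+,\nu_t\rangle,\qquad G_t(i)=i+LF_t(i)/\sigma.$$
The numbers $F_t(i)$ lie in $[0,\sigma]$ and are nonincreasing in both $i$ and $t$. For $p=L,\dots,2L-1$ define
$$i_t(p)=\max\{i:G_t(i)\le p\}\in\{0,\dots,2L-1\},\qquad s_t^p=q^{i_t(p)+1}u_t.$$
The index $i_t(p)$ is nondecreasing in $t$, so $s^p_{t+1}\ge Ps^p_t$. Also $(q-s_0^p)^+\le2\varphi$.

For $i=i_t(p)$ we have $G_t(i+1)>G_t(i)$. This means that
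$$\frac\sigma L>F_t(i)-F_t(i+1)=\big\langle(1-s_t^p/q)^+-(1-s_t^p)^+,\nu_t\big\rangle\ge\frac hq\,\nu_t(1<s_t^p<1+2h).$$
Thus Lemma 3.3 applies to each sequence $s^p$, with $b=2\sigma/(hL)$.

*Step 2: choice of the band.* If $s_t^p(x)<1+h$, then $1-u_t(x)>2h/q\ge h$. Therefore
$$s_t^p(x)<1+h\quad\Longrightarrow\quad P^t\varphi(x)>h.\tag{3.8}$$
Since $G_t(i+1)\le G_t(i)+1$, we have $i_t(p+1)\ge i_t(p)+1$. So for given $t$ and $x$, at most one $p$ has $1<s_t^p(x)<1+h$.

If $H$ is finite, (3.8) and Lemma 3.2 now show that for some $p$ the sets $B_t$ of Lemma 3.3 satisfy
$$\sum_{t<N}|B_t|\le\frac{4|H|(m+n\sigma)}{\epsilon hL}.\tag{3.9}$$
Fix such a $p$, or any $p$ if $H$ is infinite. Write $s_t=s_t^p$, and let $v_t$ and $e_t$ be as in Lemma 3.3.

*Step 3: use of Hypothesis D.* Call $t\in\{0,\dots,N-m\}$ *good* if $\gamma(v_t>0)\le\epsilon$. By (3.8), Lemma 3.2 and (3.6), at most $4n\sigma/(\epsilon h)\le N/4$ times are not good. So at least $N/2$ are good.

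For a good $t$ and any $f\in\Pi_S$, (1.1) gives $Q_f^mv_t\le1-\epsilon$. We iterate $v_{i+1}\le Q_fv_i+e_i(\cdot,f)$ and note that $v_{t+m}=1$ where $s_{t+m}\le1$. This yields
$$\epsilon\,1_{\{s_{t+m}\le1\}}\le\sum_{i=t}^{t+m-1}Q_f^{\,t+m-1-i}e_i(\cdot,f).$$
By (3.1), the function $\epsilon1_{\{s_{t+m}\le1\}}-4\sum_{i=t}^{t+m-1}e_i$ has nonpositive integral against every $\mu_f$. Lemma 3.1 gives
$$\epsilon\,\nu(s_{t+m}\le1)\le4\sum_{i=t}^{t+m-1}\langle e_i,\mu\rangle.$$

Since $s_{t+m}\le q^{2L}u_{t+m}$, the left side of (3.7) is at most
$$4F_N(2L)\le4F_{t+m}(2L)\le4\nu(s_{t+m}\le1).$$
Averaging over the good times bounds it by $\frac{32m}{\epsilon N}\sum_{i<N}\langle e_i,\mu\rangle$. Substituting (3.2), (3.9) and $b=2\sigma/(hL)$ proves (3.7). □

Iterating Lemma 3.4 gives the second main theorem.

**Theorem 3.1.** Assume Hypothesis D$(\gamma,m,\epsilon)$. There are constants $\kappa,C>0$, depending only on $\epsilon$, with the following property. Let $n\ge2$ satisfy $n\ge Cm(\log n)^8$, let $\Phi\in\Pi_{RS}$, and let $\gamma_\Phi(D)\le\kappa$. Then for all $x\in S$:

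(i). if $\Phi$ randomizes in at most $k$ states, $k\ge1$,
$$Q_\Phi^n(S\setminus D|x)\ge\frac19\exp\Big(-\frac{2m^{3/2}k^{1/2}}n\Big);$$

(ii). for arbitrary $\Phi$,
$$Q_\Phi^n(S\setminus D|x)\ge\frac19\exp\Big(-\frac{Cm^2(\log n)^4}n\Big).$$

The same lower bounds therefore hold for $\delta_n(\Phi,R)$ whenever $R\ge\gamma(S)/\kappa$.

*Proof.* Put
$$\Lambda=\max\{32/\epsilon,\,2\sqrt{C_1}\},\qquad\kappa=\min\{\epsilon,(104\Lambda)^{-8}\},\qquad C=(96\Lambda)^8,$$
and $j^*=\lceil\log_2(64n)\rceil\le12\log n$. The assumption on $n$ gives $m/n\le(8\Lambda j^*)^{-8}$. Define
$$\sigma_j=\kappa2^{-j},\qquad h_j=\Lambda\sigma_j^{1/8}+\frac1{8j^*},\qquad N_j=\lceil h_jn\rceil.$$
Then
$$\sum_{j<j^*}h_j\le13\Lambda\kappa^{1/8}+\frac18\le\frac14,\qquad\sigma_j+\frac mn\le\Big(\frac{h_j}\Lambda\Big)^8.\tag{3.10}$$
The second inequality gives $h_jn\ge\Lambda m$ and $\sigma_j\le\epsilon h_j^2/16$. So (3.6) holds for $(\sigma_j,h_j,N_j)$, and
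$$n':=\sum_{j<j^*}N_j\le2n\sum_{j<j^*}h_j\le n/2.$$

We now choose $L$ so that the right side of (3.7) is at most $\sigma_j/2$ at every stage. By (3.10), $m/(h_jN_j)\le\Lambda^{-2}$.

In case (i), take $L=\lceil m^{3/2}k^{1/2}/n\rceil$. By (3.10),
$$\frac m{h_jN_j}\Big(\frac{k(m+n\sigma_j)}{h_j^2L^2}\Big)^{1/3}\le\Lambda^{-8/3}\Big(\frac{m^{3/2}k^{1/2}}{nL}\Big)^{2/3}\le\Lambda^{-2}.$$
In case (ii), take $L=\lceil(8\Lambda j^*)^4m^2/n\rceil$. Since $h_j\ge1/(8j^*)$,
$$\frac m{h_jN_j}\Big(\frac{N_j}{h_jL}\Big)^{1/2}\le\frac m{h_j^2\sqrt{nL}}\le\Lambda^{-2}.$$
In both cases the right side of (3.7) is at most $2C_1\Lambda^{-2}\sigma_j\le\sigma_{j+1}$.

Let $u^{(0)}=1_{S\setminus D}$ and $u^{(j+1)}=(1+3h_j)^{2L}P^{N_j}u^{(j)}$. By Lemma 3.4 and induction, $\langle(1-u^{(j)})^+,\nu\rangle\le\sigma_j$ for $j\le j^*$. With $\varphi=(1-u^{(j^*)})^+$, we obtain
$$\langle\varphi,\nu\rangle\le\frac\epsilon{64n},\qquad u^{(j^*)}\le e^{3L/2}P^{n'}1_{S\setminus D}.$$

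It remains to pass to a pointwise bound. Put $T=n-n'\ge n/2$ and $U=\max_{1\le j\le T}P^j\varphi$. By (3.1), $\langle U,\nu\rangle\le4T\langle\varphi,\nu\rangle$. Also $P^T\varphi\le P^tU$ for every $0\le t<T$. Averaging over $t$ and applying Lemma 3.2,
$$P^T\varphi\le\frac{4m}{\epsilon T}+\frac{16n}\epsilon\langle\varphi,\nu\rangle\le\frac12.$$
Hence $P^Tu^{(j^*)}\ge1/2$ everywhere, and so $P^n1_{S\setminus D}\ge\frac12e^{-3L/2}$. Since $2e^{3/2}<9$, both (i) and (ii) follow. For the last assertion take $\eta=\gamma_\Phi/\gamma(S)$ in (1.2). □

We return to the constrained problem. Fix $0<\epsilon\le1/600$. Consider all finite models with $k$ constraints that satisfy Condition A and Hypothesis D$(\gamma,m,\epsilon)$ for some probability $\gamma$, and in which every $f\in\Pi_S$ is irreducible. In each model take the supremum of $\delta_n(\Phi,R)$ over the constrained optimal $\Phi\in\Pi_{RS}$. Let $\delta^*(n,m,k,R)$ be the infimum of these values over the models.

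**Corollary 3.1.** Let $\kappa$ and $C$ be as in Theorem 3.1. If $1\le k\le m/16$, $R\ge1/\kappa$, $n\ge2$ and $n\ge Cm(\log n)^8$, then
$$\frac19\exp\Big(-\frac{2m^{3/2}k^{1/2}}n\Big)\le\delta^*(n,m,k,R)\le2\exp\Big(-\frac{m^{3/2}k^{1/2}}{4320R^2n}\Big).$$

*Proof.* Ross [11] proved that a feasible finite unichain model with $k$ constraints has an optimal stationary policy randomizing in at most $k$ states. Theorem 3.1 (i) then gives the left inequality. The model of Section 2 gives the right one. □

Theorem 3.1 (ii) applies to the policy $\Phi^*$ of [10] in every compact model satisfying Hypothesis D. By Theorem 2.1 with $k=\lfloor m/16\rfloor$, its exponent is optimal up to a factor $O(\log^4n)$.

Three points are not settled here:

- whether the factor $(\log n)^4$ can be removed;
- the exact exponent in the initial range $m\le n<Cm(\log n)^8$;
- whether $\gamma_\Phi$ in Theorem 3.1 can be replaced by one measure serving all policies.
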